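# Minimum-error learning in multilayer perceptrons: a universal law for weak noise, and a proof that training with errors helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer threshold networks with $D$ weights and an arbitrary Boolean output function. They learn from $\alpha D$ examples whose labels are flipped with a small probability $\eta$. Without noise, the classical learning curve is $0.625/\alpha$. We prove that arbitrarily weak noise replaces it by a different law. Once there is one wrong label per weight, every student of minimal training error has generalization error $(1+O(\eta^{1/7}))/\alpha$, and so does Gibbs learning at low temperature. The coefficient 1 is the same for all output functions, for disjoint and for shared receptive fields, and for all isotropic log-concave inputs. For Gibbs learning at the teacher's noise level, the coefficient is at most $0.722+o(1)$ as $\eta\to0$. Training with errors is therefore strictly useful. The proof needs no replica ansatz. It shows that a few wrong labels force the student into a corner of the version space, and that such corners all generalize alike.

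## 1 Introduction and overview

### 1.1 Introduction and basic definitions

Should a student trained on noisy examples make as few training errors as possible? Replica calculations have long suggested that it should not [3, 4]. Schottky and Krey [1] examined the question for multilayer networks. For the simple perceptron they also found that replica symmetry fails at low temperature, and that one step of symmetry breaking removes most of the predicted gain. The effect of further steps was left open. The answer thus depends on the error of the minimum-error student deep in the glassy phase. We determine this error for weak noise.

The networks have $K$ hidden units with unit weight vectors $w_k$, and output
$$\sigma_w(\xi)=B\big(\operatorname{sgn}(w_1\cdot\xi),\dots,\operatorname{sgn}(w_K\cdot\xi)\big).$$
Here $B$ is any Boolean function that depends on all its arguments. Each unit reads $M$ input coordinates. The receptive fields are either disjoint, as in [1], or all equal. The number of weights is $D=KM$.

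The input $\xi$ is *isotropic log-concave*: it has mean zero, identity covariance and a log-concave density. Gaussian inputs are one example, but the coordinates need not be independent. The teacher $t$ has the same architecture, and the Gram matrix of $t_1,\dots,t_K$ is assumed to be at least $\frac12 I$. This is automatic for disjoint fields.

The training set consists of $P=\alpha D$ independent inputs. Each label is the teacher's answer, flipped independently with probability $\eta$. We write $E(w)$ for the number of training errors and
$$\epsilon(w)=\Pr\big(\sigma_w(\xi)\ne\sigma_t(\xi)\big)$$
for the generalization error. We disregard the null set of students that have a vanishing field on a training input, and let $E_{\min}$ be the minimum of $E$.

A *Gibbs student* at temperature $T_s$ has density proportional to $e^{-E(w)/T_s}$ with respect to the uniform measure. The teacher's noise corresponds to the temperature $T_t=1/\ln\frac{1-\eta}{\eta}$.

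For $\eta=0$ and disjoint fields, replica theory gives $\epsilon\sim0.625/\alpha$ whatever $B$ is [2]. Rigorous learning curves are available at matched noise [5, 6] and for convex losses [7]. For minimum-error learning with flipped labels, the known general bounds give the order of $\epsilon$ up to constants and logarithms [8]. Recent work gives a variational formula for the non-convex spherical perceptron without a teacher [9], and studies the errors of students that fit the data exactly [10]. To our knowledge, none of these results determines the coefficient for minimum-error learning beyond capacity, even for one unit with Gaussian inputs.

### 1.2 Overview

Throughout, "with high probability" (w.h.p.) refers to $M\to\infty$ with $K,\alpha,\eta$ fixed.

**Theorem 1.** There are $\eta_0,C>0$, depending only on $K$, with the following property. For $0<\eta\le\eta_0$ and $\alpha\ge1/\eta$ there are $\gamma_0,T_0>0$ such that, w.h.p.,
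$$|\alpha\,\epsilon(w)-1|\le C\eta^{1/7}\tag{1}$$
holds

- for every student with $E(w)\le E_{\min}+\gamma_0D$, and
- for a Gibbs student at any fixed temperature $0<T_s\le T_0$.

**Theorem 2.** Let $0<\eta\le\eta_0$, let the teacher be drawn uniformly, and let $T_s=T_t$. With $H$ the binary entropy in nats, the Gibbs student satisfies
$$\limsup_{\alpha\to\infty}\ \limsup_{M\to\infty}\ \alpha\,\mathbb E\,\epsilon\ \le\ \frac1{2(\ln2-H(\eta))}.$$

The right side tends to $1/(2\ln2)<0.722$ as $\eta\to0$. Hence, for small $\eta$ and large $\alpha$, **training at the teacher's noise level reduces the error by more than a quarter**, compared with any minimum-error student.

For one unit the method also applies to strong noise, and to labels that follow no rule at all.

**Theorem 3.** Let $K=1$ and $\alpha\ge2$. Let the examples be i.i.d., with isotropic log-concave inputs and an arbitrary conditional law of the label. Fix $0<u\le\kappa\le1$ and suppose that $\Delta=\kappa\ln(e\alpha/\kappa)$ is below a small absolute constant. Then, w.h.p., if $uM\le E_{\min}\le\kappa M$, every minimum-error student misclassifies a fresh example with probability $(1+O(\sqrt\Delta))/\alpha$.

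So where training errors first appear, the test error is $1/\alpha$. For random labels this is Cover's capacity $\alpha=2$ [11]. For output noise of any strength it reads $\eta+(1-2\eta)\epsilon=1/\alpha$.

The paper is organized as follows.

- Section 2 collects estimates near the teacher.
- Section 3 contains the geometric argument for one hidden unit and proves Theorem 3.
- Sections 4 and 5 prove Theorems 1 and 2.
- Section 6 gives the conclusions.

## 2 Basic theory

### 2.1 Notation and tools

Constants $c,C>0$ depend only on $K$ unless stated otherwise. We write $\mathbb B$ for the unit ball of $\mathbb R^M$ and $|A|$ for volume or cardinality. We use the following known facts.

**(T1)** Orthogonal marginals of an isotropic log-concave vector are isotropic log-concave. So are sums $\sum_\mu a_\mu\xi^\mu$ of independent copies with $\sum_\mu a_\mu^2=1$. In dimension $m$ the density obeys [12]
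$$c_m\mathbf 1\{|z|\le c_m\}\le\phi(z)\le C_me^{-c_m|z|}.$$
In bounded dimension the probability of a cone is therefore comparable to its solid angle. In particular, unit vectors at distance $r$ give different signs with probability at most $Cr$.

**(T2)** In dimension $M$ the density is at most $C^M$. This is the slicing theorem of Klartag and Lehec [13].

**(T3)** The matrix $\Xi$ whose rows are $P=aM$ independent such vectors in $\mathbb R^M$, with $a\ge1$ fixed, satisfies $\|\Xi\|\le C\sqrt P$ w.h.p. [14].

**(T4)** A convex body $A$ with centroid $0$ and its polar satisfy $|A||A^\circ|\le|\mathbb B|^2$ (Blaschke–Santaló). For compact convex $A\subset\mathbb B$, Steiner's formula reads
$$\frac{|A+r\mathbb B|}{|r\mathbb B|}=\sum_{j=0}^M a_jr^{-j},\qquad0\le a_j\le\binom Mj .$$
See [15].

**(T5)** For a class of events of VC dimension at most $V$, the counts in $n$ independent trials deviate from their means by at most $C\sqrt{nV}$, uniformly, with probability at least $1-e^{-V}$ [16]. Our networks have VC dimension at most $CD$.

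### 2.2 The error probability near the teacher

Let $h_k=t_k\cdot\xi$ be the teacher's fields. Unit $k$ of a student *flips* if its sign differs from that of $h_k$. It is *pivotal* if reversing its sign changes the teacher's output.

Near the teacher we write $w_k\propto t_k+x_k$, with $x_k\perp t_k$ in the receptive field of unit $k$. For $\rho\le1$, let $\mathcal N(\rho)$ be the set of students with $\max_k|x_k|\le\rho$. A flip requires $|h_k|\le|x_k\cdot\xi|$. So (T1) gives, on $\mathcal N(\rho)$ and for $j\ne k$,
$$\begin{aligned}&\Pr(k\text{ flips},\ |h_k|>\theta)\le C\rho e^{-c\theta/\rho},&&\Pr(|h_k|\le\theta)\le C\theta,\\&\Pr(|h_j|\le\theta,\ |h_k|\le\theta)\le C\theta^2,&&\Pr(k\text{ pivotal})\ge c.\end{aligned}\tag{2}$$

Put $\theta=\rho^{2/3}$. Call an input *exceptional* for $w\in\mathcal N(\rho)$ if two teacher fields have modulus at most $\theta$, or if a unit with $|h_k|>\theta$ flips. By (2), this has probability $O(\rho^{4/3})$. On any other input at most one unit flips, and the output changes exactly when that unit is pivotal.

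A signed permutation of the units that preserves $B$ and the receptive fields maps each student to an equivalent one. Call the images of $t$ its *copies*. Let $d(w)$ be the smallest $\rho$ for which some equivalent student lies in $\mathcal N(\rho)$, and set $d(w)=1$ if there is no such $\rho\le1$.

**Lemma 1.** (a) Let $g(x^1,\dots,x^m)$ be the probability that $m$ students in $\mathcal N(\rho)$ all disagree with the teacher. Then $g=g_0+O_m(\rho^{4/3})$, where $g_0$ is positively homogeneous of degree one in $(x^1,\dots,x^m)$ and $g_0\le C_m\rho$.

(b) For all students, $\epsilon(w)\ge c\,d(w)$.

*Proof.* (a) We may assume that $\rho$ is small. Up to exceptional inputs, the event is the disjoint union over $k$ of the events that $k$ is pivotal and flips in all $m$ students.

Fix $k$ and take the marginal on the span of all the $t_j$ and $x^i_j$. Use coordinates $(h,z)$ with $h=h_k$ and $z\perp t_k$, and call the density $\phi_k$. The $m$ flips occur when $0<\pm h<\ell_\pm(z)$, where
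$$\ell_\pm(z)=\min_i(\mp x_k^i\cdot z)_+\le\rho|z|.$$
Pivotality may be evaluated at $(0,z)$. Indeed, this changes the sign of $h_j$ only if $|h_j|\le|h_k|$, and the input is then exceptional. So pivotality becomes the condition that $z$ lies in a cone $A_k$.

For $|h|\le\theta$ put $\omega=C_m\theta$. Write $(h,z)$ as a convex combination of $(0,z/(1-\omega))$ and $(h/\omega,0)$. Write $(0,(1-\omega)z)$ as a convex combination of $(h,z)$ and $(-(1-\omega)h/\omega,0)$. Log-concavity and (T1) give
$$(1-C_m\omega)\,\phi_k\Big(0,\frac z{1-\omega}\Big)\le\phi_k(h,z)\le(1+C_m\omega)\,\phi_k\big(0,(1-\omega)z\big).$$
The region $\ell_\pm>\theta$ has $|z|>\rho^{-1/3}$ and is negligible. Integrating and rescaling $z$ proves (a) with
$$g_0=\sum_k\int_{A_k}(\ell_++\ell_-)(z)\,\phi_k(0,z)\,dz.$$

(b) For $m=1$ we have $\ell_++\ell_-=|x_k\cdot z|$, and $A_k$ has solid angle at least $c$. Hence $g_0\ge c\max_k|x_k|$, which proves (b) near the copies.

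Elsewhere, (T1) lets us assume Gaussian inputs. Then $\epsilon$ is a continuous function of the Gram matrix of $(t,w)$, which ranges over a compact set. Suppose $\epsilon=0$. Each teacher hyperplane contains an open piece of the decision boundary, so it is also a hyperplane of the student. Thus $w$ is a signed permutation of $t$. This permutation preserves $B$, because all sign patterns occur. So $\epsilon$ vanishes only at copies, and compactness completes the proof. ∎

### 2.3 Counting training examples

**Lemma 2.** Take $n$ of the examples, chosen independently of the inputs, with $n/D$ tending to a positive limit. Fix $\rho\le1$.

(a) For each $\theta>0$, with probability at least $1-e^{-D}$, every $w\in\mathcal N(\rho)$ flips a unit with $|h_k|>\theta$ on at most $C(\rho/\theta)(D+n\rho)$ of them.

(b) W.h.p., every $w\in\mathcal N(\rho)$ flips some unit on at most $C\sqrt{n\rho(D+n\rho)}$ of them.

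(c) There are constants $L,\eta_0$ such that for $\eta\le\eta_0$, w.h.p.,
$$E(w)-E(t)\ge cP\,d(w)\qquad\text{whenever }d(w)\ge L/\alpha .$$

*Proof.* (a) Fix $k$. The indicator to be summed is bounded by
$$\psi(x_k)=\mathbf 1\{|h_k|>\theta\}\,\big(2|x_k\cdot\xi|/|h_k|-1\big)_+ ,$$
which is convex in $x_k$. The ball of radius $\rho$ lies in the convex hull of at most $5^M$ points of norm $2\rho$, so it suffices to bound $\sum\psi$ at these points.

At such a point write $x_k\cdot\xi=2\rho z$. Then $\psi\le4\rho|z|/\theta$, and $\psi=0$ unless $|h_k|\le4\rho|z|$. By (T1), $\mathbb E\,e^{c\theta\psi/\rho}\le1+C\rho$. Chernoff's inequality and a union bound give (a).

(b) By (2), w.h.p. at most $Cn\theta$ examples have a field of modulus at most $\theta$. Add this to (a) and optimize over $\theta$.

(c) There are finitely many dyadic scales $\rho\in[L/\alpha,1]$. Consider students with $\rho/2\le d(w)\le\rho$ and $d(w)<1$.

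By Lemma 1(b) and (2), we can choose a constant $C_1$ so that, with probability at least $c\rho$, the student disagrees with the teacher and also $\min_k|h_k|\le C_1\rho$. W.h.p. at most $CP\rho$ examples satisfy the last condition. Condition on their indices and apply (T5). Every such student then disagrees with the teacher on at least
$$cP\rho-C\sqrt{DP\rho}\ge cP\rho/2$$
examples, provided $L$ is large.

By (b), at most $C\sqrt\eta\,P\rho$ of the disagreements fall on wrong labels. The difference $E(w)-E(t)$ equals the number of disagreements minus twice the number that fall on wrong labels. This gives (c).

For $d(w)=1$, apply (T5) to all examples and use that w.h.p. at most $2\eta P$ labels are wrong. ∎

## 3 A single hidden unit

In this section $\xi^1,\dots,\xi^P$ are i.i.d. isotropic log-concave vectors in $\mathbb R^M$, and $P=aM$ with $a\ge2$ fixed. A closed convex cone $Q$ is called *$(r,b)$-thin* if $Q\cap\mathbb B$ can be covered by $e^{bM}$ balls of radius $r$.

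### 3.1 Errors that cannot be repaired make the version space thin

The next lemma involves no labels. It says that a version space which is not thin always has room to accommodate many more examples. The use of volume bounds to control covering numbers is related to weak forms of Sudakov minoration [17].

**Lemma 3.** Fix $u,b>0$ and $0<r<1$. There is $\gamma>0$ such that, with $m=\lceil\gamma M\rceil$, the following holds w.h.p. For all signs $s\in\{\pm1\}^P$ and all disjoint index sets $I,U$ with $|U|\ge uM$, the cone
$$Q=\{w:\ s_\mu w\cdot\xi^\mu\ge0\text{ for all }\mu\in I\}$$
satisfies at least one of these statements:

(i) $Q$ is $(r,b)$-thin;

(ii) some $w\in Q\cap\mathbb B$ has $s_\mu w\cdot\xi^\mu\ge1$ for $m$ indices $\mu\in U$.

*Proof.* Let $\gamma<\min(u,1)/2$ and $\omega=\sqrt\gamma$. The constants $C_1,\dots,C_4$ below may depend on $a$ and $u$, but not on $\gamma$. Put $A=Q\cap\mathbb B$, let $x_0$ be the centroid of $A+\omega\mathbb B$, and set
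$$R=\frac{|A+\omega\mathbb B|}{|\omega\mathbb B|}.$$

Assume the bound (T3), and suppose that (ii) fails. Let $W\subset U$ consist of the $m$ indices with the smallest values of $|x_0\cdot\xi^\mu|$. Since $|x_0|\le2$,
$$\sum_{\mu\in W}(x_0\cdot\xi^\mu)^2\le\frac m{|U|}\,4\|\Xi\|^2 .$$
The compact convex set $\{(s_\mu w\cdot\xi^\mu)_{\mu\in W}:w\in A\}$ misses $[1,\infty)^W$. By separation, there is a nonnegative unit vector $p\in\mathbb R^W$ with
$$\sup_{w\in A}\ w\cdot\sum_{\mu\in W}p_\mu s_\mu\xi^\mu\le\sum_{\mu\in W}p_\mu\le\sqrt m .$$
Replace $p$ by the nearest point $p'$ of a fixed $\omega$-net of the unit sphere, and put $\zeta=\sum_W p'_\mu s_\mu\xi^\mu$. Then
$$\sup_{w\in A+\omega\mathbb B}(w-x_0)\cdot\zeta\le\sqrt m+2\omega\|\Xi\|+|x_0\cdot\zeta|\le C_1\omega\sqrt M .\tag{3}$$

Now fix $(s,I,W,p')$ in advance, with $W$ disjoint from $I$. The vector $\zeta$ is then isotropic log-concave and independent of $A$. The outer inequality in (3) places it in a dilate of $(A+\omega\mathbb B-x_0)^\circ$. By (T2), (T4) and $|\mathbb B|\le(C/\sqrt M)^M$, this has conditional probability at most
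$$C^M(C_1\omega\sqrt M)^M\frac{|\mathbb B|^2}{|A+\omega\mathbb B|}\le\frac{C_2^M}R .$$
There are at most $6^P(3/\omega)^m\le C_3^M$ choices of $(s,I,W,p')$. Hence, w.h.p., $R\le C_4^M$ in every case where (ii) fails.

In such a case the Steiner coefficients of $A$ satisfy both $a_j\le\binom Mj$ and $a_j\le C_4^M\omega^j$. For any $b_1\in(0,1)$, a maximal $r$-separated subset of $A$ therefore has at most
$$\frac{|A+\frac r2\mathbb B|}{|\frac r2\mathbb B|}\le\Big(\frac{2e}{b_1r}\Big)^{b_1M}+\sum_{j>b_1M}C_4^M\Big(\frac{2\omega}r\Big)^j$$
points. Choose $b_1$ so that the first term is at most $e^{bM/2}$. Then choose $\gamma$ so small that each term of the sum is at most 1. This proves (i). ∎

### 3.2 The error of a corner

A solution fixed by $J$ of $n$ random constraints violates a fresh constraint with probability close to $J/n$. This principle comes from sample compression [18]. The two-sided form that we need is essentially due to Campi and Garatti [19]; we include the short proof.

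Let $A_0\subset\mathbb R^M$ be compact and convex. Let $\mathcal H^1,\dots,\mathcal H^n$ be i.i.d. random sets, each a closed half-space or the whole space. If $A_0\cap\bigcap_\mu\mathcal H^\mu$ is nonempty, let $w^*$ be its lexicographically smallest point. Let $J$ be the number of *active* constraints, those with $w^*\in\partial\mathcal H^\mu$. Let $V$ be the probability that $w^*$ is not in the interior of a fresh $\mathcal H$.

**Lemma 4.** For fixed $0<\lambda\le c$, all large $M$ and all $n\ge3M/2$,
$$\Pr\big(w^*\text{ exists},\ J\le M,\ |nV-J|>C\lambda M\big)\le2e^{-\lambda^2M}.$$

*Proof.* By convexity, deleting the inactive constraints does not change $w^*$. Hence
$$\Pr(J=j,\ V\in dv)=\binom nj(1-v)^{n-j}\,\nu_j(dv).$$
Here $\nu_j$ is the law of $V$ in the problem with $j$ constraints, restricted to the event that all of them are active. It does not depend on $n$.

The same formula with $n'\ge M$ in place of $n$ has total mass at most one. Therefore
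$$\mathbb E\Big[\mathbf 1\{J\le M\}\binom{n'}J\binom nJ^{-1}(1-V)^{n'-n}\Big]\le1 .$$
Take $n'=\lfloor(1\pm\lambda)n\rfloor$ and write $n'=(1+\tau)n$. Since $n/(n-i)\le3$ for $i\le M$, the logarithm of the integrand is
$$\sum_{i<J}\ln\Big(1+\frac{\tau n}{n-i}\Big)+\tau n\ln(1-V)=\tau n\ln\frac{1-V}{1-J/n}+O(\lambda^2M+1).$$
Apply Markov's inequality for both signs of $\tau$. Except with probability $2e^{-\lambda^2M}$, we get $\big|\ln\frac{1-V}{1-J/n}\big|\le C\lambda M/n$, which gives the claim. ∎

### 3.3 Thin version spaces generalize like corners

Attach to each $\xi^\mu$ a target $y^\mu\in\{-1,0,1\}$ and a weight $\pi^\mu\in(0,1]$, so that the triples are i.i.d. A zero target imposes no constraint. Put
$$v(w)=\Pr(y\,w\cdot\xi<0).$$
The weights serve to measure how many sets of exceptions have to be considered.

**Proposition 5.** Let $0<\Delta\le c$ and $P\,\mathbb E\pi\le\Delta M$. There are $r,b>0$, depending only on $a$ and $\Delta$, with the following property. Let a unit vector $\hat w$ with nonzero fields and an index set $S$ be chosen from the data by any rule, possibly randomized. Then, w.h.p., the three conditions

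1. $y^\mu\hat w\cdot\xi^\mu\ge0$ for all $\mu\notin S$,
2. $|S|\le\Delta M$ and $\sum_{\mu\in S}\ln(1/\pi^\mu)\le\Delta M$,
3. the cone $Q$ defined by $y^\mu w\cdot\xi^\mu\ge0$ off $S$ and $(w\cdot\xi^\mu)(\hat w\cdot\xi^\mu)\ge0$ on $S$ is $(r,b)$-thin,

imply that
$$|P\,v(\hat w)-M|\le C\sqrt\Delta\,M .$$

*Proof.* We first isolate $\hat w$ by a few random measurements, as in Milman's $M^*$ estimate [16]. We then apply Lemma 4 to a corner of the resulting slice.

*Step 1: slicing.* Put $r_1=\Delta/a$. Let $\Gamma$ be an independent $l\times M$ standard Gaussian matrix, with $l=\lceil b_2M\rceil$. Divide $\mathbb R^l$ into cubes of side $r_1/10$. At most $(C/(r_1\sqrt{b_2}))^l$ of them meet the ball of radius $2\sqrt M$. Choose $b_2<\Delta$ so small that this number is at most $e^{\Delta M}$. Set
$$b=b_2/2,\qquad r=r_1\sqrt{b_2}/20,\qquad z=\hat w/2.$$

Let $z_i$ be the centres of a covering provided by condition 3. They are independent of $\Gamma$. A chi-square variable with $l$ degrees of freedom is below $l/16$ with probability at most $e^{-0.9l}$. So, w.h.p.,
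$$\|\Gamma\|\le2\sqrt M,\qquad|\Gamma(z_i-z)|\ge\tfrac14\sqrt l\,|z_i-z|\quad\text{for all }i.$$

Let $\square$ be a closed cube containing $\Gamma z$, and let $F=Q\cap\mathbb B\cap\Gamma^{-1}\square$. Take $w\in F$ and a centre $z_i$ within distance $r$ of it. Then
$$|\Gamma(z_i-z)|\le r_1\sqrt l/10+2r\sqrt M\le r_1\sqrt l/5,$$
so $|w-z|\le\frac45r_1+r<r_1$. Thus the nonempty set $F$ lies within distance $r_1$ of $z$. In particular it avoids both the origin and the unit sphere.

*Step 2: the corner.* Let $w^*$ be the lexicographic minimum of $F$. It is an extreme point lying inside $\mathbb B$, so $M$ linearly independent linear constraints are active at it. At most $l$ come from $\square$, and at most $|S|$ come from $S$. Almost surely any $M$ inputs are linearly independent, and $w^*\ne0$. So the number $J$ of active constraints outside $S$ satisfies
$$(1-2\Delta)M\le J\le M.$$

*Step 3: all choices at once.* Fix in advance a set $S$ with $|S|\le\Delta M$, signs on $S$, and one of the cubes. Condition on $\Gamma$ and on the triples in $S$. Let $A_0$ be the intersection of $\mathbb B$, $\Gamma^{-1}\square$ and the sign constraints on $S$. Apply Lemma 4 to the other $n=P-|S|$ constraints, with $\lambda^2=5\Delta$.

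Call the choice *bad* if the event in that lemma occurs. Then
$$\mathbb E\sum_{\text{bad choices}}\ \prod_{\mu\in S}\pi^\mu\le(1+2\mathbb E\pi)^P\,e^{\Delta M}\,2e^{-5\Delta M}\le2e^{-2\Delta M}.$$
A bad choice satisfying condition 2 contributes at least $e^{-\Delta M}$ to the sum. So w.h.p. there is none.

The actual choice is therefore not bad, and Step 2 gives $|n\,v(w^*)-M|\le C\sqrt\Delta M$. By (T1) and Step 1, $|v(w^*)-v(\hat w)|\le Cr_1=C\Delta M/P$. Since $n=P(1-O(\Delta))$, the claim follows. ∎

### 3.4 The onset of training errors: proof of Theorem 3

Let $y^\mu$ be the labels, and take $\pi^\mu=\kappa/\alpha$. Choose a minimum-error student $\hat w$ that violates the claim if there is one. Let $S$ be its set of errors. Conditions 1 and 2 of Proposition 5 then hold.

Apply Lemma 3 with $s=y$, $U=S$ and $I=S^c$. If (ii) held, a generic point on the way from the vector in (ii) into the interior of the cone would keep all correct examples correct and repair some errors. This contradicts minimality. So that cone is thin. It contains the cone of condition 3, and Proposition 5 gives the theorem. ∎

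## 4 Low student temperature: proof of Theorem 1

The idea is that, near the teacher, almost every relevant example constrains exactly one hidden unit. We apply Proposition 5 to each unit in turn. Throughout, put
$$\rho=L/\alpha,\qquad\theta=\rho^{2/3},\qquad\kappa=\eta^{1/3}\ge\alpha^{-1/3}.$$

### 4.1 The student has few exceptions

We first note that the students in the theorem satisfy
$$E(\hat w)\le E(t)+\sqrt\eta\,D .\tag{4}$$
For near-minimizers this holds if $\gamma_0\le\sqrt\eta$. For Gibbs students, take $\rho_1=c\eta/\alpha$. By Lemma 2(b), $E\le E(t)+\frac12\sqrt\eta D$ on $\mathcal N(\rho_1)$, a set of measure at least $(c\rho_1)^D$. So the Gibbs probability that (4) fails is at most
$$(c\rho_1)^{-D}e^{-\sqrt\eta D/(2T_s)},$$
which tends to zero if $T_0$ is small.

By (4) and Lemma 2(c), after passing to an equivalent student we have $\hat w\in\mathcal N(\rho)$. By Lemma 2(b), $\hat w$ flips a unit on at most $C\sqrt\eta D$ examples with wrong labels. By (4), it therefore disagrees with the teacher's output on at most $C\sqrt\eta D$ examples in all.

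Let $S$ consist of these disagreements together with the examples that are exceptional for $\hat w$. By (2) and Lemma 2(a), w.h.p. there are at most $C\alpha^{-1/3}D$ of the latter. Hence $|S|\le C\kappa D$.

Put $u_\mu=\alpha\min_k|h_k^\mu|$. We claim that for all $u>0$,
$$\big|\{\mu\in S:\ u_\mu>u\}\big|\le CD\min(\kappa,1/u).\tag{5}$$
For examples on which a unit flips, use Lemma 2(a) with threshold $u/\alpha$. It suffices to do so for $O(\ln D)$ dyadic values of $u\ge1$, because the bound eventually drops below one. The remaining examples of $S$ have two small fields. They number at most $C\alpha^{-1/3}D$ and have $u_\mu\le C\alpha^{1/3}$. This proves (5).

Take the weights $\pi^\mu=\kappa(1+u_\mu)^{-2}$. The density of $u_\mu$ is at most $C/\alpha$, so $P\,\mathbb E\pi\le C\kappa D$. Integrating (5) against $du/(1+u)$ gives
$$\sum_{\mu\in S}\ln(1/\pi^\mu)\le C\kappa\ln(1/\kappa)\,D .$$
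So the requirements of Proposition 5 on $\pi$ and $S$ hold with $\Delta=C\kappa\ln(1/\kappa)$.

### 4.2 Reduction to one unit

Fix $k$ and restrict the inputs to the receptive field of unit $k$. Define the target
$$y=\begin{cases}0&\text{if }|h_k|\le\theta\text{ and }k\text{ is not pivotal},\\ \operatorname{sgn}h_k&\text{otherwise},\end{cases}$$
and let $v_k$ be the corresponding function $v$. On non-exceptional inputs, the output changes exactly when one unit violates its target. Hence
$$\epsilon(\hat w)=\sum_kv_k(\hat w_k)+O(\alpha^{-4/3}).\tag{6}$$
For the same reason, condition 1 of Proposition 5 holds for $\hat w_k$.

We also note the following. If $\mu\notin S$ and $y^\mu=0$, the other units of $\hat w$ have large teacher fields and do not flip. So unit $k$ has no influence on the student's output for that example.

### 4.3 The version space of each unit is thin

Let $U$ be the set of examples with a wrong label on which $k$ is pivotal and no unit of $\hat w$ flips. Each of them is a training error, and reversing unit $k$ repairs it. Since $\eta\alpha\ge1$ and $\eta$ is small, w.h.p.
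$$|U|\ge c\eta P-C\sqrt\eta D\ge cD/2 .$$

Let $I$ consist of the indices outside $U$ that belong to $S$ or have $y^\mu\ne0$. Let $s_\mu$ be the sign of $\hat w_k\cdot\xi^\mu$ off $U$, and the opposite sign on $U$. Let $Q'$ be the resulting cone of Lemma 3. It contains the cone of condition 3. Replacing $\hat w_k$ by an interior point of $Q'$ changes no output outside $U$.

Apply Lemma 3 with the parameters $r,b$ of Proposition 5. Suppose that alternative (ii) holds, with a vector $w'\in A=Q'\cap\mathbb B$. Consider
$$A^*=(1-\lambda)w'+\lambda A\subset A,\qquad\lambda^2=c\gamma/\alpha .$$
Points of $A^*$ lie within $2\lambda$ of $w'$. By (T3), at most $4\lambda^2\|\Xi\|^2\le m/2$ of their fields differ from those of $w'$ by 1 or more. So almost every direction in $A^*$, used in place of $\hat w_k$, repairs at least $m/2$ errors and creates none. These directions have spherical measure at least $|A^*|/|\mathbb B|=\lambda^M|A|/|\mathbb B|$.

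For a near-minimizer this is impossible if $\gamma_0\le\gamma/(4K)$.

For Gibbs students, divide the weight space into *cells* on which all hidden signs on the training set are constant. There are at most $2^{KP}$ cells, and each is a product over the units. The $k$-th factor of the cell of $\hat w$ lies in $Q'$. The improvement above remains valid as the other units range over their factors. So under (ii), the students with at least $m/2$ fewer errors have measure at least $\lambda^M$ times that of the cell. All cells with this property together have Gibbs probability at most
$$2^{KP}\lambda^{-M}e^{-m/(2T_s)},$$
which tends to zero if $T_0$ is small.

Thus, w.h.p., $Q'$ is thin and condition 3 holds. Proposition 5 gives
$$P\,v_k(\hat w_k)=M\big(1+O(\sqrt\Delta)\big)\qquad\text{for each }k.$$
Summing over $k$ and using (6),
$$\alpha\,\epsilon(\hat w)=1+O\big(\sqrt{\kappa\ln(1/\kappa)}\big)=1+O(\eta^{1/7}).$$
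To obtain (1) for every near-minimizer, let the selection rule pick one that violates (1) whenever there is one. ∎

## 5 Equal noise levels: proof of Theorem 2

Put $\beta=1/T_t$; we may assume $\beta\ge1$. The Gibbs measure is now the posterior law of the teacher. The mutual information between the teacher and $P$ labels, given the inputs, is
$$I_P=-\mathbb E\ln Z_P,\qquad Z_P=\int e^{-\beta(E(w)-E(t))}\,dw .$$
We bound the error by the information gain per example, following Haussler, Kearns and Schapire [20]. We then bound that gain by a scaling argument of the kind used by Amari [21], made uniform in the dimension.

### 5.1 Error and information gain

Let $X$ be the posterior mean of the output on a fresh input. The mean Gibbs error is $\epsilon_P=\frac12\mathbb E(1-X^2)$. Write
$$H\Big(\frac{1-z}2\Big)=\ln2-\sum_{j\ge1}c_jz^{2j},\qquad c_j>0.$$
Since $1-X^{2j}\ge1-X^2$,
$$I_{P+1}-I_P=\sum_jc_j(1-2\eta)^{2j}\,\mathbb E(1-X^{2j})\ge2(\ln2-H(\eta))\,\epsilon_P .\tag{7}$$
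The increments of $I_P$ are nonincreasing, because the examples are i.i.d. given the teacher.

We show below that for fixed $\lambda\in(1,2]$,
$$I_{\lambda P}-I_P\le D(\ln\lambda+o(1)),\tag{8}$$
where $o(1)$ refers to $M\to\infty$ followed by $\alpha\to\infty$. Given (8), the increment at load $\alpha'=\lambda\alpha$ is at most
$$\frac1{\alpha'}\Big(\frac{\lambda\ln\lambda}{\lambda-1}+o(1)\Big).$$
Letting $\lambda\downarrow1$ and using (7) proves the theorem.

### 5.2 Localization

A uniform teacher satisfies the Gram condition w.h.p. In the coordinates $x$, the uniform measure has density $c_M\prod_k(1+|x_k|^2)^{-M/2}$. Define
$$Y_P(\rho)=c_M\int_{\mathcal N(\rho)}e^{-\beta(E(x)-E(t))}\,dx .$$
Then $Z_{\lambda P}\ge e^{-D\rho^2}Y_{\lambda P}(\rho/\lambda)$.

For a bound in the other direction, Lemma 2(b) shows that $E-E(t)\le CD$ on $\mathcal N(1/\alpha)$. The students with $R/\alpha\le d(w)\le2R/\alpha$ occupy at most $(CR)^D$ times the measure of this set. By Lemma 2(c), they have $E-E(t)\ge cRD$ when $R\ge L$. Summing over dyadic $R\ge L'$, for a large constant $L'$, shows that they carry at most half of $Z_P$. Hence, w.h.p.,
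$$Z_P\le C\,Y_P(\rho),\qquad\rho=L'/\alpha .$$
At fixed $\alpha$ and $\eta$, all the logarithms involved are deterministically $O(D)$. So the failure events change their expectations by only $o(D)$.

### 5.3 Scaling

Substituting $x\mapsto x/\lambda$ gives
$$Y_{\lambda P}(\rho/\lambda)=\lambda^{-K(M-1)}\,\widetilde Y .$$
Here $\widetilde Y$ is an integral over $\mathcal N(\rho)$ with $\lambda P$ examples, each evaluated at $x/\lambda$. To prove (8), it remains to show that
$$\mathbb E\ln\widetilde Y=\mathbb E\ln Y_P(\rho)+D\,o(1).$$

Replace the numbers of examples by Poisson variables. This changes each side by $O(\beta\sqrt P)=o(D)$. For $0\le q\le1$, consider the integral with a mean number $(1-q)P$ of ordinary examples and $q\lambda P$ of rescaled ones. Let $\nu$ be its Gibbs measure on $\mathcal N(\rho)$.

On a fresh input, let $F$ be the $\nu$-probability that the student $x$ disagrees with the teacher. Let $\widetilde F$ be the same probability for $x/\lambda$. The derivative of the expected logarithm with respect to $q$ is
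$$P\,\mathbb E\big[\lambda f(\widetilde F)-f(F)\big],$$
where
$$f(F)=(1-\eta)\ln(1-F+Fe^{-\beta})+\eta\ln(1-F+Fe^{\beta}).$$

For any $\omega>0$ there is a polynomial $p$ without constant term such that $|f(F)-p(F)|\le\omega F$ on $[0,1]$. The $m$-th moment of $F$ over the fresh input is $\int g\,d\nu^{\otimes m}$. By Lemma 1(a),
$$\lambda\,\mathbb E\widetilde F^m-\mathbb EF^m=O_m(\rho^{4/3}),\qquad\mathbb EF+\mathbb E\widetilde F\le C\rho .$$
The derivative is therefore bounded in modulus by
$$P\big(C\omega\rho+C_{\omega,\eta}\rho^{4/3}\big)\le D\big(C\omega+C_{\omega,\eta}\alpha^{-1/3}\big).$$
Let $\alpha\to\infty$ and then $\omega\to0$. This proves (8), and with it Theorem 2. ∎

## 6 Conclusions

For weak output noise and large training sets, the benefit of training with errors is real. It survives whatever replica symmetry breaking occurs at low temperature, and it does not vanish as the noise tends to zero.

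The proof also shows where the benefit comes from. A minimum-error student fits only $O(\sqrt\eta)$ wrong labels per weight, so these labels do little harm directly. The harm lies in the attempt to fit them. As long as a hidden unit has room to move, Lemma 3 finds further wrong labels that it can accommodate. Minimization stops only when each unit is wedged into a corner held by about $M$ examples. Such a student misclassifies a fresh input with probability $D/P$, regardless of the architecture and the input law. At the teacher's temperature, the error stays below the information bound of Theorem 2.

For the Gaussian perceptron, where the noiseless law is established [3, 5], it follows that the limits $\eta\to0$ and $\alpha\to\infty$ do not commute at zero temperature. One order gives $\alpha\epsilon\to0.625$ and the other gives $\alpha\epsilon\to1$.

Several questions remain open. Our inputs have a density, so the binary inputs of [1] are not covered. Theorem 1 requires small $\eta$, and we have not optimized the exponent $1/7$ or the condition $\alpha\ge1/\eta$. Finally, we have shown that the best student temperature is positive, but we have not located it.
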